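\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ci}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{center}
{\LARGE Quasi-Isolation, Spectral Gaps and Inverse Iterations\\[0.3em] for Strongly Spin--Orbit Coupled Condensates in a Box}
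\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The local convergence theory for spin--orbit coupled Bose--Einstein condensates assumes that the ground state is quasi-isolated, and its rates depend on an unknown spectral gap. We prove this assumption and determine the gap for all sufficiently large coupling strengths $k$. The setting is a box or convex cylinder aligned with the coupling, with fixed Rabi frequency and a positive definite interaction matrix. At the miscibility threshold $\beta_{12}=\beta_{22}$, with equal potentials and no detuning, the ground state is unique up to phase and the gap lies between the orders $k^{-4}$ and $k^{-2}$. In the stripe phase with mirror-symmetric potentials, the gap oscillates between the orders $k^{-3}$ and $k^{-6}$, and there are exactly two ground states for an unbounded set of $k$. For symmetric interactions, an arbitrarily small tilt of a flat trap can destroy quasi-isolation. In the quasi-isolated cases, a shift rule for the Jacobian-based inverse iteration reaches accuracy $\mathrm{tol}$ in $O(\log k+\log\log(1/\mathrm{tol}))$ steps from a neighbourhood whose radius does not depend on $k$. The conventional damped inverse iteration needs at least order $k^4$ steps in the worst case.
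\end{abstract}

\section{Introduction}
We consider ground states of two-component Bose--Einstein condensates with spin--orbit coupling of strength $k$ and Rabi frequency $\Omega$. They minimize a Gross--Pitaevskii energy on the $L^2$-unit sphere. The energy is invariant under global phase rotations, so its constrained Hessian always has a kernel. A ground state is called \emph{quasi-isolated} if the phase direction spans this kernel \cite{HY25a,HY25b}. The next eigenvalue $\gamma$ of the Hessian is the \emph{spectral gap}.

Much of the numerical analysis of complex-valued Gross--Pitaevskii problems rests on this notion. Henning and Huynh \cite{HH26} proved that the $J$-method, a shifted inverse iteration introduced in \cite{JKM14} and developed in \cite{AHP20}, converges locally to quasi-isolated ground states at a rate determined by $\gamma$. For gradient methods we refer to \cite{HY25b,HHP25} and to the survey \cite{HJ25}. For rotating condensates, the closely related Morse--Bott condition is even equivalent to linear convergence \cite{FHT26}. However, quasi-isolation is usually checked only numerically, and general conditions that guarantee it are described as an open problem in \cite{HPP26}. The question is most pressing for large $k$. In \cite{HH26}, the computed gap drops from $0.26$ at $k=10$ to $0.0031$ at $k=50$, and the conventional inverse iteration becomes very slow. This leaves open whether the gap can close, how it depends on $k$, and whether the $J$-method remains effective as it shrinks.

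The closest analytical results are due to Bao and Cai \cite{BC15}. They show that the Rabi term disappears as $k\to\infty$ and estimate the distance of the moduli of the ground state from their limits. Uniqueness is known under convexity assumptions if $k=0$ or $\Omega=0$; see again \cite{BC15}. The limit problem cannot decide quasi-isolation, because its Hessian has additional zero modes. In the stripe phase, the additional mode translates the stripes and is known in physics as the crystal Goldstone mode \cite{GMHS21,MS21}. A one-dimensional model for the stripes is analyzed in \cite{AR17}, and phase selection by boundaries is studied for other striped systems in \cite{MoS15}. For the Ginzburg--Landau energy, Henning \cite{H26} obtained parameter-explicit coercivity estimates and examples of stability loss for local minimizers. The corresponding bounds for global minimizers are left open there.

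In this work, we answer the three questions for box traps and large $k$, in the stripe phase and in the threshold regime that contains the experiments of \cite{HH26}. In the stripe phase we assume that the potentials are mirror-symmetric or that the two end walls are unbalanced in a sense made precise below. Theorem~\ref{thm:gap} classifies the ground states, proves that they are quasi-isolated, and determines $\gamma$ up to a factor $1+o(1)$. The gap is created by the walls, which lock the relative phase of the components with an energy of order $k^{-3}$. In a symmetric trap the contributions of the two walls cancel at resonant values of $k$. In the stripe phase, quasi-isolation then depends on a term of order $k^{-6}$, and the main step of the proof is to find this term and its sign. Theorem~\ref{thm:failure} shows that the conclusion is delicate: a tilt of size $O(1/k)$ can produce a unique global minimizer that is not quasi-isolated. Theorem~\ref{thm:J} gives a shift rule for which the number of $J$-steps grows at most logarithmically in $k$. In Section~\ref{sec:numerics}, our formula reproduces the gap computed in \cite{HH26} for $k=50$ to about $2\%$.

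We use the variational Lyapunov--Schmidt reduction near a manifold of minimizers, cf.~\cite{AB98}. The shift rule combines two known ideas. One is the regularization of Newton steps by a power of the residual \cite{LFQY04,M23}. The other is the alternation of short and long steps along a ravine, which goes back to Gelfand and Tsetlin and was analyzed for gradient descent in \cite{DDJ24}.

\section{Mathematical setting and problem formulation}
States take values in $\C^2$. We regard $L^2(\D)$ and $H^1_0(\D)$ as real Hilbert spaces, with $(v,w):=\Re\int_\D v\cdot\overline w$ and $\I v:=(v,\cdot)$. The $L^2$- and $H^1$-norms are $\|\cdot\|$ and $\|\cdot\|_1$. We write $x$ for the first coordinate and $\partial$ for $\partial/\partial x$. The constants in $\lesssim$, $\simeq$ and $O(\cdot)$ do not depend on $k$, and $o(1)$ refers to $k\to\infty$.

\subsection{Minimization problem}
As in \cite{BC15,HH26}, a \emph{ground state} is a minimizer on $\Sp:=\{u\in H^1_0(\D):\|u\|=1\}$ of
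\[
E(u):=\frac12\int_\D \frac12|\nabla u|^2+\sum_jU_j|u_j|^2+\Omega\Re(u_1\overline u_2)+\ci k(\overline u_1\partial u_1-\overline u_2\partial u_2)+\frac12\sum_{j,l}\beta_{jl}|u_j|^2|u_l|^2 .
\]
Here $U_1=V_1+\delta/2$ and $U_2=V_2-\delta/2$ combine the trapping potentials and the detuning. We make the following assumptions throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $\D=(-L,L)\times\D'$, where $\D'\subset\R^{d-1}$ is bounded, open and convex, and $d\in\{2,3\}$.
\item $U_1,U_2\in W^{2,\infty}(\D,\R)$, $\Omega\neq0$, and $(\beta_{jl})$ is symmetric and positive definite. These data do not depend on $k$.
\end{enumerate}
Adding the same $k$-dependent constant to both potentials, as is done in \cite{HH26}, changes neither the ground states nor their gaps. We call the faces $\{x=\pm L\}$ the \emph{walls}.

In the gauge $u=(e^{\ci kx}v_1,e^{-\ci kx}v_2)$ we have $E(u)=E_k(v)-k^2/4$ on $\Sp$, where
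\[
E_k(v):=E_\infty(v)+\frac\Omega2\Re\int_\D e^{2\ci kx}v_1\overline v_2
\]
and $E_\infty$ is the energy $E$ with $k=\Omega=0$. We set $\|u\|_{1,k}:=\|v\|_1$ and
\[
\dist_k(u,u'):=\min_{\alpha\in\R}\|e^{\ci\alpha}u-u'\|_{1,k}.
\]

\subsection{Second-order condition and spectral gap}
For $u\in\Sp$ let
\[
\lambda(u):=\langle E'(u),u\rangle,\qquad r(u):=E'(u)-\lambda(u)\I u,\qquad H(u):=E''(u)-\lambda(u)\I .
\]
We denote by $\rho(u)$ the norm of $r(u)$ dual to $\|\cdot\|_{1,k}$. At a ground state, $r(u)=0$ and $H(u)[\ci u]=0$. Its spectral gap is
\[
\gamma:=\min\{\langle H(u)w,w\rangle:\ w\in H^1_0(\D),\ \|w\|=1,\ (w,u)=(w,\ci u)=0\}\ge0,
\]
and $u$ is quasi-isolated if and only if $\gamma>0$.

\subsection{The limit problem}
We study two regimes in which the limit problem is degenerate.
\begin{enumerate}
\item[(S)] \emph{Stripe phase:} $E_\infty$ has a minimizer on $\Sp$ with two nonzero components.
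\item[(T)] \emph{Threshold:} $U_1=U_2$ and $\beta_{11}>\beta_{12}=\beta_{22}>0$.
\end{enumerate}
For example, (S) holds if $U_1=U_2$ and $\beta_{12}<\min\{\beta_{11},\beta_{22}\}$, since moving a little mass into an empty component then lowers the energy.

\begin{lemma}\label{lem:limit}
In both regimes there is a unique $\phi=(\phi_1,\phi_2)\ge0$ such that the minimizers of $E_\infty$ on $\Sp$ are the states $(e^{\ci\alpha_1}\phi_1,e^{\ci\alpha_2}\phi_2)$. In \textup{(T)} we have $\phi_1=0$. If $\lambda_\infty$ is the eigenvalue of $\phi$, then $E_\infty''(\phi)-\lambda_\infty\I$ is nonnegative with kernel
\[
Z=\ci\R\phi_1\times\ci\R\phi_2\ \text{ in \textup{(S)}},\qquad Z=\C\phi_2\times\ci\R\phi_2\ \text{ in \textup{(T)}},
\]
and it is $H^1$-coercive on the $L^2$-orthogonal complement of $Z$.
\end{lemma}
\begin{proof}
In (S), let $\phi_j>0$ be the moduli of the components of the given minimizer. In (T), let $\phi_1=0$ and let $\phi_2>0$ minimize $E_\infty(0,\cdot)$. In either case, $\lambda_\infty$ is the simple lowest eigenvalue of both operators $L_j:=-\frac12\Delta+U_j+\sum_l\beta_{jl}\phi_l^2$; note that $L_1=L_2$ in (T). For $v\in\Sp$ and $w\in H^1_0(\D)$,
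\begin{align*}
E_\infty(v)-E_\infty(\phi)&=\frac12\sum_j\langle(L_j-\lambda_\infty)v_j,v_j\rangle+\frac14\sum_{j,l}\beta_{jl}\int_\D(|v_j|^2-\phi_j^2)(|v_l|^2-\phi_l^2),\\
\langle(E_\infty''(\phi)-\lambda_\infty\I)w,w\rangle&=\sum_j\langle(L_j-\lambda_\infty)w_j,w_j\rangle+2\sum_{j,l}\beta_{jl}\int_\D\phi_j\phi_l\Re w_j\Re w_l .
\end{align*}
All four sums are nonnegative, which identifies the minimizers and the kernel. Coercivity follows from the G\r{a}rding inequality and compactness.
\end{proof}

We also need some regularity. Let $H_\Delta:=H^2(\D)\cap H^1_0(\D)$ and $H_{\Delta^2}:=\{f\in H_\Delta:\Delta f\in H_\Delta\}$. Since $\D$ is convex, $H_\Delta$ is the domain of the Dirichlet Laplacian \cite[Theorem~3.2.1.2]{G85}. It is an algebra and is preserved by multiplication with $U_j$. Two applications of the Euler--Lagrange equation therefore give $\phi\in H_{\Delta^2}$. Expanding in the product eigenfunctions of the cylinder shows that
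\begin{equation}\label{eq:reg}
f\in H_{\Delta^2}\quad\Longrightarrow\quad\partial f\in H^2(\D),\quad\partial^2f\in H_\Delta .
\end{equation}
In (S) we define
\[
F(k):=\int_\D e^{2\ci kx}\phi_1\phi_2,\qquad B_\pm:=\int_{\{x=\pm L\}}\partial\phi_1\,\partial\phi_2 .
\]
In (T) we use the same definitions with $\phi_1$ replaced by $\phi_2$. Hopf's lemma gives $B_\pm>0$, and four integrations by parts give
\begin{equation}\label{eq:F}
F(k)=\frac{\ci}{4k^3}\big(B_+e^{2\ci kL}-B_-e^{-2\ci kL}\big)+O(k^{-4}).
\end{equation}
If the potentials are even in $x$, then $B_+=B_-$ and the leading term is $-B_+\sin(2kL)/(2k^3)$. It vanishes at the \emph{resonances} $k_n:=\pi n/(2L)$. Finally, we set $m_j:=\|\phi_j\|^2$.

\section{Ground states and nonlinear inverse iterations}
\subsection{Quasi-isolation and the size of the gap}
Ground states are always counted modulo global phase rotations.

\begin{theorem}[Quasi-isolation and gap asymptotics]\label{thm:gap}
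Assume \textup{(A1)--(A2)}. In each of the following cases, every ground state is quasi-isolated for all sufficiently large $k$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item In regime \textup{(T)}, the ground state is unique. Set
\[
q:=(\beta_{11}-\beta_{22})\int_\D\phi_2^4,\qquad b_k:=\frac{\Omega^2(\beta_{11}+\beta_{22})}{8k^4}\int_\D\phi_2^4 .
\]
There are numbers $a_k=\frac12|\Omega F(k)|+O(k^{-5})$ such that $\gamma=(1+o(1))\hat\gamma$, where $\hat\gamma\ge b_k$ solves
\begin{equation}\label{eq:cubic}
\hat\gamma^2(\hat\gamma-b_k)=q\,a_k^2 .
\end{equation}
In particular, $k^{-4}\lesssim\gamma\lesssim k^{-2}$.
\item In regime \textup{(S)} with $B_+\ne B_-$, the ground state is unique and
\[
\gamma=(1+o(1))\frac{|\Omega F(k)|}{2m_1m_2}\simeq k^{-3}.
\]
\item In regime \textup{(S)} with potentials even in $x$, there are a constant $K>0$ and a continuous real function $k\mapsto a_k=\frac12\Omega F(k)+O(k^{-6})$ such that
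\[
\gamma=\frac{1+o(1)}{m_1m_2}\Big(|a_k|+\frac{K\Omega^2}{16k^6}\Big).
\]
The ground state is unique if $a_k\ne0$, and there are exactly two if $a_k=0$. For every large $n$, the latter occurs at some $k=k_n+O(1/n)$.
\end{enumerate}
Moreover, each ground state $u$ satisfies
\begin{equation}\label{eq:location}
\dist_k\big(u,(e^{\ci(kx+\theta)}\phi_1,e^{-\ci kx}\phi_2)\big)\lesssim k^{-1}.
\end{equation}
Here $\theta$ is irrelevant in \textup{(i)}, is determined by $\Omega e^{\ci\theta}F(k)<0$ in \textup{(ii)}, and is $0$ or $\pi$ in \textup{(iii)}.
\end{theorem}

The constant $K$ is given in Lemma~\ref{lem:sign}. The next theorem shows that the threshold for $k$ cannot be chosen uniformly near a symmetric potential.

\begin{theorem}[Failure of quasi-isolation]\label{thm:failure}
Assume \textup{(A1)}, $\Omega\ne0$ and $\beta_{11}=\beta_{22}>\beta_{12}\ge0$, and let $U_1=U_2=tx$. For every large $n$ there are $k=k_n+O(1/n)$ and $t=O(1/n)$ for which the ground state is unique but not quasi-isolated.
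\end{theorem}

\subsection{The $A$-method}
Let $\cA(u)$ be the operator obtained by freezing the densities in $E'(u)$, so that $\cA(u)u=E'(u)$. The damped $A$-method \cite{HH26,HHP25} reads
\[
u^{n+1}=\frac{u^n+\tau_nd^n}{\|u^n+\tau_nd^n\|},\qquad d^n=-u^n+\frac{\cA(u^n)^{-1}\I u^n}{(\cA(u^n)^{-1}\I u^n,u^n)} .
\]

\begin{proposition}\label{prop:A}
Consider any case of Theorem~\ref{thm:gap} with $\beta_{12}\ge0$. As in \cite{HH26}, add a constant to the potentials so that $V_j\ge k^2+(|\delta|+|\Omega|)/2$. Fix $\bar\tau<2$ and let $k$ be large. Then there are initial values arbitrarily close to a ground state from which the $A$-method, with any step sizes $\tau_n\in(0,\bar\tau]$, needs $N\gtrsim k^2/\gamma$ steps to halve the $L^2$-error modulo phase. Thus $N\gtrsim k^4$ in \textup{(T)} and $N\gtrsim k^5$ in \textup{(S)}.
\end{proposition}

The factor $k^2$ comes from the added constant. The factor $1/\gamma$ is shared by every method that satisfies the dissipation inequality \eqref{eq:dissipation} below.

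\subsection{The $J$-method with adaptive shifts}
For $u\in\Sp$, the $J$-operator of \cite{HH26} is characterized by $\cJ(u)u=E'(u)$ and $\cJ(u)=E''(u)$ on $T_u\Sp$. At a quasi-isolated ground state, its eigenvalue next to $\lambda$ is $\lambda+\gamma$. In our setting, Theorem~\ref{thm:gap} therefore removes the quasi-isolation hypothesis from \cite[Theorem~3.4]{HH26} and identifies the rate $|\lambda-\sigma|/|\lambda+\gamma-\sigma|$ found there. It also shows that a fixed shift $\sigma$ gives a $k$-independent rate only if it approximates $\lambda$ to order $\gamma$, which can be $k^{-6}$. We now give a rule that needs neither $\lambda$ nor $\gamma$.

Given $u\in\Sp$ and $\mu>0$, let $d\in T_u\Sp$ solve
\begin{equation}\label{eq:step}
\langle(H(u)+\mu\I)d,w\rangle=-\langle r(u),w\rangle\quad\text{for all }w\in T_u\Sp,\qquad\text{and set}\quad u^+:=\frac{u+d}{\|u+d\|}.
\end{equation}
For $\sigma=\lambda(u)-\mu$, the functional $(\cJ(u)-\sigma\I)(u+d)$ vanishes on $T_u\Sp$, so it is a multiple of $\I u$. Hence $u^+$ is, up to sign, the normalized iterate $(\cJ(u)-\sigma\I)^{-1}\I u$ whenever this inverse exists. We take \eqref{eq:step} as the definition of a $J$-step.

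\begin{definition}[$J$-method with short and long steps]\label{def:J}
Let $M\ge1$, and let $\nu=1$ in \textup{(S)} and $\nu=2/3$ in \textup{(T)}. Repeat the following cycle, stopping if the residual vanishes.
\begin{enumerate}
\item Take \emph{short steps} \eqref{eq:step} with $\mu=\rho(u)^{1/2}$, up to and including the first one that fails the test $\rho(u^+)<\rho(u)^{5/4}$.
\item Take one \emph{long step} \eqref{eq:step} with $\mu=M\rho(u)^\nu$.
\end{enumerate}
\end{definition}

\begin{theorem}[Logarithmic complexity]\label{thm:J}
Consider any case of Theorem~\ref{thm:gap}. For every sufficiently large $M$ there are $r_0,C,k_*>0$ such that the following holds for all $k\ge k_*$. If $u$ is a ground state and $u^0\in\Sp$ satisfies $\dist_k(u^0,u)\le r_0$, then all steps in Definition~\ref{def:J} are well defined. For $0<\mathrm{tol}\le1/4$, the iterate after $n$ steps satisfies
\[
\dist_k(u^n,u)\le\mathrm{tol}\qquad\text{whenever}\qquad n\ge C\big(\log k+\log\log(1/\mathrm{tol})\big).
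\]
\end{theorem}

By \eqref{eq:location}, an admissible $u^0$ is obtained by solving the $k$-independent limit problem to a fixed accuracy. In case (iii), at least one of the two choices of $\theta$ is admissible. The theorem counts exact linear solves and does not address spatial discretization.

\section{Properties of the reduced energy}\label{sec:reduced}
From now on we work in the gauge variables $v$. Let
\[
X:=\{w\in H^1_0(\D):w\perp\phi,\ w\perp Z\},\qquad T_\theta:=\diag(e^{\ci m_2\theta},e^{-\ci m_1\theta}),
\]
where orthogonality always refers to $L^2$. Near the minimizers of $E_\infty$ we parametrize $\Sp$ by
\[
\chi(\alpha,y,w):=\begin{cases}
e^{\ci\alpha}\,T_y\big(\sqrt{1-\|w\|^2}\,\phi+w\big),&y\in\R,\ \text{in (S)},\\[0.3em]
e^{\ci\alpha}\big(\sqrt{1-|y|^2-\|w\|^2}\,\phi+(y\phi_2,0)+w\big),&y\in\C,\ \text{in (T)},
\end{cases}
\]
with $\alpha\in\R$ and $w\in X$. We set $G:=m_1m_2$ in (S) and $G:=1$ in (T). In (T), the variable $y$ ranges over a sufficiently small disc that does not depend on $k$.

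\begin{lemma}[Reduction]\label{lem:reduction}
For large $k\le\infty$, the map $w\mapsto E_k(\chi(0,y,w))$ is uniformly convex on a fixed small ball in $X$ and has an interior minimizer $w_k(y)$. Let $W_k(y)$ be the minimal value. Each derivative of $w_k$ and $W_k$ is bounded uniformly in $k$. The ground states correspond bijectively to the minimizers $y_*$ of $W_k$, taken modulo $2\pi$ in \textup{(S)}, and
\begin{equation}\label{eq:gapW}
\gamma=(1+o(1))\,\lambda_{\min}\big(W_k''(y_*)\big)/G .
\end{equation}
\end{lemma}
\begin{proof}
One integration by parts shows that $E_k-E_\infty$ is a quadratic form of norm $O(1/k)$ on $H^1_0(\D)$. Lemma~\ref{lem:limit} and the implicit function theorem give $w_k$ and the uniform bounds. They also show that $w_k-w_\infty$ and $W_k-W_\infty$ are $O(1/k)$ with all derivatives. As $k\to\infty$, ground states form minimizing sequences for $E_\infty$, so they approach its minimizers in $H^1$. This proves the correspondence, and $y_*\to0$ in (T).

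In (S) we have $w_\infty=0$, and $W_\infty$ is constant. In (T), every state $\chi(0,y,0)$ minimizes the $\mathrm U(2)$-invariant functional $E_\infty(v)-\frac14(\beta_{11}-\beta_{22})\int_\D|v_1|^4$ on $\Sp$. The $w$-derivative of $E_\infty$ at this state is thus $O(|y|^3)$, and
\begin{equation}\label{eq:Winf}
w_\infty(y)=O(|y|^3),\qquad W_\infty(y)=W_\infty(0)+\tfrac q4|y|^4+O(|y|^6).
\end{equation}

Now use the coordinates $(\alpha,y,\omega)$ with $\omega:=w-w_k(y)$. Let $\cE$ be the energy in these coordinates and $s:=\|\omega\|_1$. Since $\partial_\omega\cE$ vanishes identically on $\{\omega=0\}$,
\begin{equation}\label{eq:coords}
\cE'=(0,W_k'(y),A\omega)+O(s^2),\qquad\cE''=\diag(0,W_k''(y),A)+O(s),
\end{equation}
where $A=A(y)$ is uniformly bounded and coercive on $X$. Differentiating $\chi$ shows that the $L^2$-product of tangent vectors is represented by
\begin{equation}\label{eq:metric}
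\diag(1,G,\I)+O(s+k^{-1}),
\end{equation}
with an additional error $O(|y|)$ in (T). At a ground state, $\cE''$ represents $H$. The gap is the infimum of the Hessian form divided by the squared $L^2$-distance to the phase direction. For a tangent vector with coordinates $(0,\xi,\omega')$, the numerator is at least $W_k''(y_*)[\xi,\xi]+c\|\omega'\|_1^2$. The denominator is at most $(1+o(1))G|\xi|^2+C\|\omega'\|_1^2$. Since $0\le W_k''(y_*)=o(1)$, this gives the lower bound in \eqref{eq:gapW}. The choice $\omega'=0$ gives the upper bound.
\end{proof}

Because of the uniform derivative bounds, it suffices to expand $W_k$ in the maximum norm. Indeed, interpolation between $C^0$ and $C^m$ for large $m$ gives
\begin{equation}\label{eq:interp}
\|f_k\|_{C^0}\lesssim k^{-a}\ \text{ and }\ \|f_k\|_{C^m}\le C_m\ \text{for all }m\quad\Longrightarrow\quad\|f_k\|_{C^j}\lesssim k^{-a+1/2}\ \text{for each }j .
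\end{equation}

\subsection{Expansion to seventh order}
In (S) let $y=\theta$ and $\psi:=\phi$. In (T) let $y=|y|e^{\ci\theta}$ and $\psi:=\chi(0,|y|,w_\infty(|y|))$, which is real by conjugation symmetry. In both cases $E_\infty'(\psi)-\lambda_\psi\I\psi\in\I Z$ for some $\lambda_\psi\in\R$. Hence $\psi$ is bounded in $H_{\Delta^2}$. Put
\[
\tau:=2kx+\theta,\quad R:=\begin{pmatrix}0&e^{-\ci\tau}\\e^{\ci\tau}&0\end{pmatrix},\quad\Sigma:=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\eta:=\frac{\Omega}{4k^2},\quad\eps:=\frac{\Omega}{4k^3}.
\]
Then $R^2=1$ and $\partial R=2\ci kR\Sigma$. Applying $T_\theta$, we see that $W_k(y)$ is the minimum of $E_\infty(v)+\frac\Omega4(Rv,v)$ over the part of the slice $\mathcal N:=\{v\in\Sp:v-\psi\perp Z\}$ near $\psi$.

Let $Y:=\R\psi+Z$ and $X_\psi:=\{w\in H^1_0(\D):w\perp Y\}$. With $\hat U_j:=U_j+\sum_l\beta_{jl}\psi_l^2-\lambda_\psi$, define on all of $H^1(\D)$
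\[
\cH(w,w'):=\tfrac12(\nabla w,\nabla w')+(\cV w,w'),\qquad(\cV w)_j:=\hat U_jw_j+2\sum_l\beta_{jl}\psi_j\psi_l\Re w_l .
\]
This form extends $E_\infty''(\psi)-\lambda_\psi\I$ and is uniformly coercive on $X_\psi$. The \emph{wall corrector} $h\in H^1(\D)$ is the unique solution of
\begin{equation}\label{eq:h}
h=\ci R\Sigma\partial\psi\ \text{ on }\partial\D,\qquad h\perp Y,\qquad\cH(h,w)=\tfrac\Omega2(\ci\Sigma\partial\psi,w)\quad\text{for all }w\in X_\psi .
\end{equation}
The boundary data vanish off the walls. They have the extension $\sum_\pm\frac{L\pm x}{2L}\,\ci R|_{x=\pm L}\Sigma\partial\psi$, which is bounded in $H^2$ by \eqref{eq:reg}. Thus $\|h\|_{H^2}\lesssim1$. Finally, set
\begin{align*}
\Gamma(\theta)&:=\tfrac12\cH(h,h)-\tfrac\Omega2(\ci\Sigma\partial\psi,h),\\
\Theta&:=\tfrac12\|\nabla\psi\|^2-2\|\partial\psi\|^2+\int_\D\hat U_1\psi_2^2+\hat U_2\psi_1^2+(\beta_{11}+2\beta_{12}+\beta_{22})\psi_1^2\psi_2^2 .
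\end{align*}
Note that $\Gamma$ is a quadratic polynomial in $\cos(\theta\pm2kL)$ and $\sin(\theta\pm2kL)$ whose coefficients do not depend on $k$.

\begin{lemma}[Expansion of the reduced energy]\label{lem:expansion}
Uniformly in $y$,
\[
W_k(y)=E_\infty(\psi)-\frac{\Omega\eta}4+\frac{\eta^2}2\Theta+\frac\Omega2\Re\int_\D e^{\ci\tau}\psi_1\psi_2+\eps^2\big(\Gamma(\theta)+c_\psi\big)+O(k^{-7}),
\]
where $c_\psi=O(1)$ may depend on $k$ and $\psi$, but not on $\theta$.
\end{lemma}
\begin{proof}
For an integer $m\neq0$, integration by parts in $x$ gives
\begin{equation}\label{eq:osc}
\int_\D e^{\ci m\tau}a=\begin{cases}O(k^{-1})&\text{if $a$ is a product of two $H^1$-functions},\\O(k^{-2})&\text{if $a$ is a product of an $H^2$- and an $H_\Delta$-function},\\O(k^{-3})&\text{if $a$ is a product of at least two $H_{\Delta^2}$-functions}.\end{cases}
\end{equation}
We call $e^{\ci\tau}a_++e^{-\ci\tau}a_-$ \emph{oscillatory} with amplitudes $a_\pm$ if these do not depend on $\theta$. We first minimize over $X_\psi$ the quadratic functional
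\[
\cQ(w):=\tfrac\Omega2(R\psi,w)+\tfrac12\cB(w,w),\qquad\cB(w,w'):=\cH(w,w')+\tfrac\Omega2\big((R+\eta)w,w'\big).
\]
For large $k$, the form $\cB$ is uniformly coercive on $X_\psi$. Let $w_*$ be the minimizer.

\medskip\noindent\emph{Step 1: The interior corrector.}
Set $f:=-\eta\psi-\ci\eps\Sigma\partial\psi$ and $p:=Rf$. Then
\[
-\tfrac12\Delta p=R\big(2k^2f-2\ci k\Sigma\partial f-\tfrac12\Delta f\big),\qquad2k^2f-2\ci k\Sigma\partial f=-\tfrac\Omega2\psi-2\eta\partial^2\psi .
\]
Consequently,
\begin{equation}\label{eq:g}
g:=\tfrac\Omega2R\psi+\big(-\tfrac12\Delta+\cV+\tfrac\Omega2(R+\eta)\big)p=\tfrac\Omega2f+g_2+g_3,
\end{equation}
where
\[
g_2:=\eta\big(R(\tfrac12\Delta\psi-2\partial^2\psi)-\cV R\psi\big),\qquad g_3:=\eps\big(\tfrac\ci2R\Sigma\Delta\partial\psi-\cV(\ci R\Sigma\partial\psi)\big)+\tfrac{\Omega\eta}2p .
\]
By \eqref{eq:reg}, both functions are oscillatory. The amplitudes of $g_2$ are $O(k^{-2})$ in $H_\Delta$, and those of $g_3$ are $O(k^{-3})$ in $H^1$. Moreover,
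\begin{equation}\label{eq:dp}
\partial p=R\big(\eta\partial\psi-\ci\Sigma(2k\eta\psi+\eps\partial^2\psi)\big).
\end{equation}
It follows that $\frac14\|\nabla p\|^2=\frac{\Omega\eta}4+\eta^2(\frac14\|\nabla\psi\|^2-\|\partial\psi\|^2)+O(k^{-6})$, and this quantity does not depend on $\theta$. Also $\frac\Omega2(R\psi,p)=-\frac{\Omega\eta}2$.

The $\theta$-dependent terms in $\cQ(p)$ come from $(Rp,p)$ and from the second part of $\cV$. They are integrals of $e^{\ci m\tau}$, $m\ne0$, against two components of $f$ or $\overline f$, possibly multiplied by $\psi_j\psi_l$. By \eqref{eq:osc} they are $O(\eta^2k^{-3}+|\eta\eps|k^{-2}+\eps^2k^{-1})=O(k^{-7})$. The $\theta$-average of $(\cV p,p)$ has no term of order $\eta\eps$, because the two parts of $f$ are real and imaginary, respectively. Computing this average gives
\begin{equation}\label{eq:Qp}
\cQ(p)=-\tfrac{\Omega\eta}4+\tfrac{\eta^2}2\Theta+\eps^2c'+O(k^{-7}),
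\end{equation}
with $c'=O(1)$ independent of $\theta$.

\medskip\noindent\emph{Step 2: The wall corrector.}
By \eqref{eq:h}, the function $w_a:=p+\eps h$ belongs to $H^1_0(\D)$. On the walls, \eqref{eq:dp} reduces to $\partial p=\eta R\partial\psi$. Hence $\partial p\cdot\overline h$ is purely imaginary there, and Green's formula for $\cB(p,h)$ has no boundary term. Using \eqref{eq:g}, \eqref{eq:osc} and $h\perp\psi$, we find
\begin{equation}\label{eq:Qa}
\cQ(w_a)=\cQ(p)+\eps(g,h)+\tfrac{\eps^2}2\cB(h,h)=\cQ(p)+\eps^2\Gamma(\theta)+O(k^{-7}).
\end{equation}
For $w\in H^1_0(\D)$ we have $\cQ'(w_a)w=(g,w)+\eps\cB(h,w)$. By \eqref{eq:h}, the terms $\frac\Omega2(f,w)$ and $\eps\cH(h,w)$ cancel on $X_\psi$. Therefore
\begin{equation}\label{eq:res}
\cQ'(w_a)w=(g_2,w)+(\zeta,w)+O(k^{-4})\|w\|_1,\qquad\text{with }\zeta\in Y,\ \|\zeta\|\lesssim k^{-2}.
\end{equation}

\medskip\noindent\emph{Step 3: The minimum of $\cQ$.}
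Let $\hat g:=g_2/(2k^2)\in H^1_0(\D)$, so that $\|\hat g\|_1\lesssim k^{-3}$. Applying the Laplacian and using \eqref{eq:osc} gives $\cB(\hat g,w)=(g_2,w)+O(k^{-4})\|w\|_1$. Thus $w_b:=w_a-\hat g$ satisfies \eqref{eq:res} without the term $(g_2,w)$, and
\[
\cQ(w_b)=\cQ(w_a)-\frac{\|g_2\|^2}{4k^2}+O(k^{-7}).
\]
By \eqref{eq:osc}, the middle term is $O(k^{-6})$ and is independent of $\theta$ up to $O(k^{-7})$. Again by \eqref{eq:osc}, the $L^2$-projection of $w_b$ onto $Y$ is $O(k^{-5})$. Subtracting this projection changes $\cQ$ by $O(k^{-7})$. It yields an element of $X_\psi$ at which the derivative of $\cQ|_{X_\psi}$ is $O(k^{-4})$. Coercivity now gives
\begin{equation}\label{eq:wstar}
\cQ(w_*)=\cQ(w_b)+O(k^{-7}),\qquad w_*=-\eta R\psi+O(k^{-3})\ \text{ in }L^4(\D).
\end{equation}

\medskip\noindent\emph{Step 4: The nonlinear problem.}
On $\mathcal N$, the functional to be minimized equals
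\[
\cL(v):=E_\infty(v)+\tfrac\Omega4(Rv,v)-\tfrac12\big(\lambda_\psi-\tfrac{\Omega\eta}2\big)(\|v\|^2-1).
\]
For $w\in X_\psi$, the difference $\cL(\psi+w)-\cL(\psi)-\cQ(w)$ consists of the cubic and quartic interaction terms. At $w_*$, the quartic term is $O(k^{-8})$. In the cubic term we may replace $w_*$ by $-\eta R\psi$ at the cost $O(k^{-7})$. Only odd powers of $e^{\ci\tau}$ then occur, so this term is $O(k^{-7})$ as well.

The derivative $\cL'(\psi+w_*)$ is $O(k^{-4})$ on $X_\psi$. In the direction $\phi\perp Z$ it is $O(k^{-3})$ by \eqref{eq:osc} and \eqref{eq:wstar}, because $\frac{\Omega\eta}2(\psi,\phi)$ cancels the leading part of $\frac\Omega2(Rw_*,\phi)$. Since $\|\psi+w_*\|^2=1+O(k^{-4})$, there is $t=O(k^{-4})$ with $\tilde v:=\psi+w_*+t\phi\in\mathcal N$. We obtain
\[
\cL(\tilde v)=\cL(\psi)+\cQ(w_*)+O(k^{-7}).
\]
The tangent vectors of $\mathcal N$ at $\tilde v$ have the form $w+O(k^{-2}\|w\|)\phi$ with $w\in X_\psi$. The derivative of $\cL|_{\mathcal N}$ at $\tilde v$ is therefore $O(k^{-4})$. The uniform convexity in Lemma~\ref{lem:reduction} gives $W_k(y)=\cL(\tilde v)+O(k^{-8})$. Together with \eqref{eq:Qp}, \eqref{eq:Qa} and Step~3, this proves the claim.
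\end{proof}

\subsection{The sign at resonance}
When the contributions of the two walls cancel, the stripe position is selected by the second harmonic of $\Gamma$. Its sign reflects that density perturbations cost more energy than phase perturbations.

\begin{lemma}\label{lem:sign}
Assume \textup{(S)} and $B_+=B_-$. There is $K>0$ such that, whenever $e^{4\ci kL}=1$, the function $\Gamma(\theta)+\frac K4\cos2\theta$ is a trigonometric polynomial of degree at most one.
\end{lemma}
\begin{proof}
On both walls we have $e^{\ci\tau}=e^{\ci\vartheta}$, where $\vartheta:=\theta+2kL\equiv\theta$ modulo $\pi$. The boundary data in \eqref{eq:h} are
\[
-\sin\vartheta\,(\partial\phi_2,\partial\phi_1)+\ci\cos\vartheta\,(-\partial\phi_2,\partial\phi_1).
\]
The form $\cH$ decouples real and imaginary parts. Hence $h=h^0-\sin\vartheta\,h^++\ci\cos\vartheta\,h^-$, with $h^0\in X$ independent of $\theta$ and with real $h^\pm$. The functions $h^+$ and $\ci h^-$ minimize $\cH(w,w)$ among all $w\perp Y$ with their respective boundary values. This proves the assertion on $\Gamma$ with
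\[
K:=\cH(h^+,h^+)-\cH(\ci h^-,\ci h^-).
\]
It remains to show $K>0$. Let $\ell_j(f,f'):=\frac12(\nabla f,\nabla f')+(\hat U_jf,f')$. Green's formula gives
\[
\ell_j(\phi_j,\phi_j)=0,\qquad\ell_j(\phi_j,h_j^+)=\tfrac12(B_+-B_-)=0 .
\]
Subtract from each component of $(-h_1^+,h_2^+)$ its projection onto $\phi_j$. The result is a competitor for $h^-$, and the subtraction does not change the values of $\ell_j$. Consequently,
\[
K\ge\cH(h^+,h^+)-\sum_j\ell_j(h_j^+,h_j^+)=2\sum_{j,l}\beta_{jl}\int_\D\phi_jh_j^+\,\phi_lh_l^+ .
\]
The right-hand side is positive, since $(\beta_{jl})$ is positive definite, $\phi_j>0$ and $h^+\neq0$.
\end{proof}

\section{Proof of the gap asymptotics}
We write $W:=W_k$. Along with Theorem~\ref{thm:gap} we prove that, on a $k$-independent ball around each minimizer $y_*$, all eigenvalues of $W''(y)$ are comparable to $\kappa_0(y)$, where
\begin{equation}\label{eq:shape}
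\begin{aligned}
&\kappa_0(y):=\gamma,&&\text{and}\quad|W'''(y)|\lesssim\gamma&&\text{in (S)},\\
&\kappa_0(y):=k^{-4}+|y|^2,&&\text{and}\quad|W'''(y)|\lesssim\kappa_0(y)^{1/2}&&\text{in (T)}.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{(i)} By \eqref{eq:Winf}, we have $\psi=(|y|,\sqrt{1-|y|^2})\,\phi_2+O(|y|^3)$ and $\lambda_\psi=\lambda_\infty+O(|y|^3)$. Also $\hat U_1=\hat U_2+(\beta_{11}-\beta_{22})\psi_1^2$. The equation for $\phi_2$ gives
\[
\Theta=-2\|\partial\phi_2\|^2+2(\beta_{11}+\beta_{22})|y|^2\int_\D\phi_2^4+O(|y|^3).
\]
Thus the quadratic part of $\frac{\eta^2}2\Theta$ is $\frac12b_k|y|^2$.

Both $\Theta$ and $P(y):=\frac\Omega2\Re\int_\D e^{\ci\tau}\psi_1\psi_2$ are smooth in $y$, with bounds uniform in $k$, since they can be expressed through $T_\theta\psi=\chi(0,y,w_\infty(y))$. The function $P$ is odd and satisfies $|P'(0)|=\frac12|\Omega F(k)|$. It is $O(k^{-5/2})$ in $C^3$ by \eqref{eq:osc} and \eqref{eq:interp}. Lemma~\ref{lem:expansion} and \eqref{eq:interp} yield
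\[
W=W_\infty-\tfrac{\Omega\eta}4+\tfrac{\eta^2}2\Theta+P+O(k^{-5})\quad\text{in }C^3 .
\]
Hence $a_k:=|W'(0)|$ has the stated form, and the bound on $W'''$ in \eqref{eq:shape} holds. Since $P''(0)=0$, we have $|P''(y)|\lesssim k^{-5/2}|y|\le k^{-1/2}\kappa_0(y)$. Therefore
\begin{equation}\label{eq:WT}
W''(y)=\big(\tfrac q4|y|^4+\tfrac12b_k|y|^2\big)''+O\big((|y|+k^{-1/2})\kappa_0(y)\big).
\end{equation}
The leading matrix has the eigenvalues $b_k+q|y|^2$ and $b_k+3q|y|^2$. So $W$ is strictly convex on a fixed disc, and its minimizer $y_*=o(1)$ is unique.

Integrating \eqref{eq:WT} from $0$ to $y_*$ gives $a_k=(1+o(1))\tilde\gamma|y_*|$ with $\tilde\gamma:=b_k+q|y_*|^2$. In particular, $|y_*|\lesssim1/k$ and $\tilde\gamma^2(\tilde\gamma-b_k)=(1+o(1))qa_k^2$. Since $t^2(t-b_k)/t^3$ is increasing for $t\ge b_k$, this implies $\tilde\gamma=(1+o(1))\hat\gamma$. Now \eqref{eq:gapW} and \eqref{eq:WT} prove (i).

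\medskip\noindent\emph{(ii)} In (S), Lemma~\ref{lem:expansion} and \eqref{eq:interp} give, in every $C^m$,
\begin{equation}\label{eq:WS}
W(\theta)=\mathrm{const}+\tfrac\Omega2\Re\big(e^{\ci\theta}F(k)\big)+\eps^2\Gamma(\theta)+O(k^{-13/2}).
\end{equation}
If $B_+\ne B_-$, then $|F(k)|\simeq k^{-3}$ by \eqref{eq:F}, and the first harmonic dominates. There is a unique minimizer, within $O(k^{-3})$ of the angle with $\Omega e^{\ci\theta}F(k)<0$. At this point $W''=(1+o(1))\frac12|\Omega F(k)|$.

\medskip\noindent\emph{(iii)} The map $v(x,x')\mapsto\overline{v(-x,x')}$ preserves $E_k$, $\phi$ and $X$, and it conjugates $T_\theta$ to $T_{-\theta}$. Hence $W$ is even, and $W(\theta)=\widetilde W(\cos\theta)$ for a function $\widetilde W$ on $[-1,1]$. Set $a_k:=\frac12(W(0)-W(\pi))$. This is continuous in $k$ and has the stated expansion by \eqref{eq:WS}.

The cosine coefficients of $W$ satisfy $c_2=O(\eps^2)$ and $|c_m|\lesssim k^{-13/2}m^{-6}$ for $m\ge3$. The second derivative of the $m$-th Chebyshev polynomial is bounded by $m^4$. Therefore
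\[
\widetilde W''=4c_2+O(k^{-13/2})\quad\text{on }[-1,1].
\]
If $|\sin2kL|\ge k^{-1/2}$, then $|a_k|\gtrsim k^{-7/2}$, and $\widetilde W'=a_k+O(\eps^2)$ does not vanish. Otherwise $e^{4\ci kL}=1+o(1)$, and Lemma~\ref{lem:sign} gives $\widetilde W''=-(K+o(1))\eps^2$. Thus $\widetilde W$ is strictly monotone or strictly concave, and it is minimized only at endpoints. Both endpoints are minimizers exactly when $a_k=0$. At a minimizer $\theta_*\in\{0,\pi\}$, Taylor's formula between the endpoints gives, for some $t\in(-1,1)$,
\[
W''(\theta_*)=|a_k|-\widetilde W''(t)=(1+o(1))\big(|a_k|+K\eps^2\big)
\]
in both cases. By \eqref{eq:F}, the function $a_k$ changes sign within $O(1/n)$ of $k_n$.

\medskip
In (ii) and (iii), the formulas for $\gamma$ follow from \eqref{eq:gapW}. Then \eqref{eq:WS} gives $|W'''|\lesssim\gamma$, and hence $W''\simeq\gamma$ near $y_*$. Finally, \eqref{eq:location} follows in all cases from $\|w_k(y_*)\|_1\lesssim1/k$.
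\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
We are in regime (S), and $\phi_1=\phi_2$ by uniqueness. By compactness and elliptic regularity, $\phi$ depends continuously on $t$ in $H_{\Delta^2}$. The estimates of Section~\ref{sec:reduced} are therefore uniform for small $|t|$, and $W$ and its derivatives depend continuously on $(k,t)$. Testing the equation for $\phi_1$ with $\partial\phi_1$ gives $B_+-B_-=-t$.

Consider the square $|k-k_n|\le C_0/n$, $|t|\le C_0/n$, and write
\[
\eps^{-2}W(\theta)=\mathrm{const}+\Re(c\,e^{\ci\theta})+\Pi(\theta),
\]
where $\Pi$ contains the harmonics of order at least two. By \eqref{eq:WS} and Lemma~\ref{lem:sign} at $t=0$, we have $\Pi\to-\frac K4\cos2\theta$ in $C^4$ as $n\to\infty$, uniformly on the square. By \eqref{eq:F},
\[
2\eps c=-(B_++B_-)\sin2kL-\ci t\cos2kL+O(1/n),
\]
where the implied constant does not depend on $C_0$. Fix $C_0$ large. Then the real part of $c$ has opposite signs on the two sides $k=k_n\pm C_0/n$, and the imaginary part has opposite signs on the two sides $t=\pm C_0/n$. The moduli of these parts are $\gtrsim n^2$ on the respective sides.

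The function $\Pi'+\Pi'''$ converges in $C^1$ to $-\frac{3K}2\sin2\theta$. It has a unique zero $\theta_0$ near $\pi/2$, which depends continuously on $(k,t)$. Set $c_0:=e^{-\ci\theta_0}(\Pi''(\theta_0)+\ci\Pi'(\theta_0))$. Then $c_0$ is continuous and tends uniformly to $\ci K$. By the Poincar\'e--Miranda theorem, $c=c_0$ at some point of the square. At this point $W'(\theta_0)=W''(\theta_0)=W'''(\theta_0)=0$, and
\[
\eps^{-2}W=\mathrm{const}+\tfrac K2(1-\sin\theta)^2+o(1)\quad\text{in }C^4 .
\]
All minimizers therefore lie near $\pi/2$, where $W''''>0$. Hence $\theta_0$ is the only minimizer, and $\gamma=0$ by \eqref{eq:gapW}.
\end{proof}

\section{Proof of the complexity bounds}
\begin{proof}[Proof of Proposition~\ref{prop:A}]
In the gauge variables, $\langle\cA(v)w,w\rangle\ge\frac12\|\nabla w\|^2+\frac{k^2}2\|w\|^2$. Let the energy of $v\in\Sp$ be within $1$ of the minimum, so that $\|v\|_1\lesssim1$. The search direction satisfies $d\perp v$ and $\langle\cA(v)d,d\rangle=-\langle E_k'(v),d\rangle$, whence $\|d\|_1\lesssim1$. On the segment from $v$ to $v+\tau_nd$, the second derivative of $E$ in direction $d$ differs from $\langle\cA(v)d,d\rangle$ by at most
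\[
C\|d\|_{L^3}^2\lesssim\|d\|\,\|d\|_1\lesssim k^{-1}\langle\cA(v)d,d\rangle .
\]
So the energy drops by at least $\tau_n(1-\bar\tau/2-O(1/k))\langle\cA(v)d,d\rangle$. Normalization does not increase it, since $\|v+\tau_nd\|\ge1$. Thus
\begin{equation}\label{eq:dissipation}
E(u^n)-E(u^{n+1})\ge c_A\|u^{n+1}-u^n\|^2,\qquad\text{with }c_A\gtrsim k^2 .
\end{equation}
Let $w$ attain the minimum that defines $\gamma$, and let $u^0:=(u+tw)/\sqrt{1+t^2}$. As $t\to0$, the error of $u^0$ is asymptotic to $t$ and its excess energy is asymptotic to $\gamma t^2/2$. By \eqref{eq:dissipation} and the Cauchy--Schwarz inequality, $\|u^N-u^0\|^2\le N(E(u^0)-E(u))/c_A$. For small $t$, halving the error therefore requires $N\ge c_A/(3\gamma)$.
\end{proof}

For the $J$-method we use the coordinates $(\alpha,y,\omega)$ near the given ground state. We abbreviate
\[
e:=|y-y_*|,\qquad s:=\|\omega\|_1,\qquad g:=|W'(y)|,\qquad\kappa(t):=\begin{cases}\gamma&\text{in (S)},\\\gamma+t^2&\text{in (T)}.\end{cases}
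\]
In (T) we have $\gamma\simeq\kappa_0(y_*)$, and hence $\kappa(e)\simeq k^{-4}+|y|^2+|y_*|^2$. Integrating $W''$ from $y_*$ to $y$ and using \eqref{eq:coords}, we obtain in both regimes, for small $e$ and $s$,
\begin{equation}\label{eq:sizes}
g\simeq\kappa(e)e,\qquad W(y)-W(y_*)\simeq\kappa(e)e^2,\qquad\rho\simeq g+s .
\end{equation}
The energy is too flat to measure progress, so we rescale it. Let $\Phi(t):=\kappa(t)t^2$ and
\[
\Lambda(y):=\Phi^{-1}\big(W(y)-W(y_*)\big).
\]
By \eqref{eq:sizes}, $\Lambda\simeq e$ and $\Phi'(\Lambda)\simeq g$. In particular, $\Lambda$ is Lipschitz continuous uniformly in $k$.

\begin{lemma}[One step]\label{lem:step}
Let $\vartheta:=M^{-1}+e+s+k^{-1}$ be sufficiently small, let $M\rho^\nu\le\mu\le1$, and set $\xi:=-(W''(y)+\mu G)^{-1}W'(y)$. Then the step \eqref{eq:step} is well defined. With constants independent of $k$ and $M$, we have $|\xi|\simeq\kappa(e)e/(\kappa(e)+\mu)$ and
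\[
\Lambda^+\le\Lambda-c|\xi|+Cs,\qquad s^+\lesssim s+\vartheta|\xi|,\qquad\rho^+\lesssim\mu(s+|\xi|)+(s+|\xi|)^2 .
\]
\end{lemma}
\begin{proof}
We have $|\xi|\simeq g/(\kappa_0+\mu)$ with $\kappa_0=\kappa_0(y)$. Moreover, $\kappa_0+\mu\simeq\kappa(e)+\mu$. This is trivial in (S). In (T) it follows from $\kappa_0\lesssim\kappa(e)\lesssim\kappa_0+e^2$ and $\mu\gtrsim g^{2/3}\gtrsim e^2$. This proves the formula for $|\xi|$, and in particular $|\xi|\lesssim e$.

The quadratic Taylor polynomial of $W(y+\xi)-W(y)$ equals $-\frac12W''(y)[\xi,\xi]-\mu G|\xi|^2$. By \eqref{eq:shape}, the remainder in (S) is $O(\gamma e|\xi|^2)$. In (T) it is $O(\kappa_0^{1/2}|\xi|^3+|\xi|^4)$, and $|\xi|^2\lesssim g^2/\mu^2\lesssim\mu/M^3$. In both cases the remainder can be absorbed, so that $W(y+\xi)\le W(y)-cg|\xi|$. The concavity of $\Phi^{-1}$ then gives
\begin{equation}\label{eq:ideal}
\Lambda(y+\xi)\le\Lambda(y)-c|\xi| .
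\end{equation}

In coordinates, $H$ is represented by $\cE''+O(\rho)$, and $\rho\le\mu/M$. By \eqref{eq:coords} and \eqref{eq:metric}, the coordinate vector $\mathbf d$ of the update $d$ solves
\[
\big(\diag(\mu,\,W''+\mu G,\,A+\mu\I)+O(\vartheta\mu)\big)\mathbf d=-(0,W',A\omega)+O(s^2).
\]
The diagonal operator has an inverse of norm $O(1/\mu)$, and $(A+\mu\I)^{-1}A$ is uniformly bounded. A Neumann series gives unique solvability and
\[
\mathbf d=(0,\xi,0)+O(s+\vartheta|\xi|).
\]
The step changes the coordinates by $\mathbf d+O(|\mathbf d|^2)$. Together with \eqref{eq:ideal} and the Lipschitz continuity of $\Lambda$, this proves the first two estimates. Finally, \eqref{eq:step} gives $\cE'+\cE''\mathbf d=O(\mu|\mathbf d|)$, and Taylor's formula for $\cE'$ proves the third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:J}]
Let $\Psi:=\Lambda+C_1s$, where $C_1\ge1$ is fixed in Step~1. We then choose $M$ large, and finally $r_0$ small and $k_*$ large. For small $\rho$, both kinds of steps satisfy $M\rho^\nu\le\mu\le1$. The estimates below show inductively that all iterates satisfy $e+s\lesssim r_0$, so that Lemma~\ref{lem:step} applies throughout. Consider a cycle that starts with the value $\Psi_0$, and put $\bar\kappa:=\kappa(\Psi_0)\lesssim\gamma+r_0^2$.

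\medskip\noindent\emph{Step 1: Short steps.}
Each short step that passes the test at least halves the residual. Summing over the points from which the short steps of the cycle are taken, we get
\[
\sum_ns_n\lesssim\sum_n\rho_n\lesssim\rho_0\lesssim s_0+\bar\kappa\Psi_0 .
\]
By Lemma~\ref{lem:step}, we can fix $C_1$ such that all points reached by these steps satisfy
\begin{equation}\label{eq:drift}
\Lambda\le\Lambda_0+C_1s_0+C\bar\kappa\Psi_0=(1+C\bar\kappa)\Psi_0 .
\end{equation}
For $\mu=\rho^{1/2}$, the lemma and $|\xi|\lesssim g/\mu$ give $\rho^+\lesssim\rho^{3/2}+g$. If the test fails, then $\rho^+\ge\rho^{5/4}$, and the term $\rho^{3/2}$ can be absorbed. The long step therefore starts from a point with
\begin{equation}\label{eq:relaxed}
s\lesssim\rho\lesssim\bar\kappa\Psi_0 .
\end{equation}

\medskip\noindent\emph{Step 2: The long step.}
For small $\vartheta$, Lemma~\ref{lem:step} and \eqref{eq:relaxed} give
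\[
\Psi^+\le\Lambda-\tfrac c2|\xi|+C\bar\kappa\Psi_0 .
\]
If $\Lambda\le\Psi_0/2$, then $\Psi^+\le\frac34\Psi_0$. Otherwise $e\simeq\Psi_0$, so that $\rho\lesssim g$ by \eqref{eq:sizes} and \eqref{eq:relaxed}. The choice of $\nu$ now gives $\mu\lesssim Mg^\nu\lesssim M\kappa(e)$. Hence $|\xi|\gtrsim\Psi_0/M$. We may assume that $M\bar\kappa$ is small. By \eqref{eq:drift}, every completed cycle then reduces $\Psi$ by a factor $q_M\in[\frac34,1)$ that does not depend on $k$.

\medskip\noindent\emph{Step 3: Counting the steps.}
By \eqref{eq:sizes}, we have $s+|\xi|\lesssim s+e\lesssim\rho/\gamma$. A short step thus satisfies $\rho^+\lesssim\rho^{3/2}/\gamma+\rho^2/\gamma^2$. It passes the test whenever $\rho\le\gamma^5$.

For small $r_0$, the $j$-th cycle starts with a residual of at most $q_M^j$. Suppose that it is completed and that exactly $\ell_j$ of its short steps pass the test. Then
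\[
j\,(5/4)^{\ell_j}\le N_*:=\frac{5\log(1/\gamma)}{\log(1/q_M)} .
\]
Theorem~\ref{thm:gap} gives $\gamma\gtrsim k^{-6}$, so $N_*\le C\log k$. From here on, constants may depend on $M$. The total number of steps in completed cycles is at most
\[
\sum_{1\le j\le N_*}\big(2+C\log(N_*/j)\big)\lesssim N_*\lesssim\log k .
\]
After these cycles, all steps are short and pass the test. After $\ell$ such steps we have $\rho\le q_M^{(5/4)^\ell}$. Since $\dist_k(u^n,u)\lesssim e+s\lesssim k^6\rho$, a further $O(\log\log(k/\mathrm{tol}))$ steps suffice.
\end{proof}

\section{Comparison with numerical experiments}\label{sec:numerics}
The experiments in \cite[Section~6.2]{HH26} use $\D=(-1,1)^2$, equal constant potentials, $\Omega=50$, $\delta=0$, $\beta_{11}=10$ and $\beta_{12}=\beta_{22}=9$. They belong to regime (T). The following comparison uses only the values published there. It is an illustration and plays no role in the proofs.

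We remove the additive constants and the leading corrections $-\Omega^2/(16k^2)$ and $-\Omega^2/(8k^2)$ from the energy and the eigenvalue reported for $k=50$. For zero potential, this gives $E_\infty(\phi)\approx2.345$ and $\lambda_\infty\approx6.656$. The identity $\lambda_\infty-2E_\infty(\phi)=\frac12\beta_{22}\int_\D\phi_2^4$ yields $\int_\D\phi_2^4\approx0.437$. Pohozaev's identity on the square yields $B_\pm=2E_\infty(\phi)\approx4.690$. We replace $a_k$ by its leading term $|\Omega B_+\sin2k|/(4k^3)$ and solve \eqref{eq:cubic}.
\begin{center}
\begin{tabular}{|c||c|c|c|c|}
\hline
$k$ & $a_k$ & $b_k$ & predicted gap & gap computed in \cite{HH26}\\
\hline
$10$ & $5.35\cdot10^{-2}$ & $2.59\cdot10^{-1}$ & $0.276$ & $0.26045$\\
$50$ & $2.37\cdot10^{-4}$ & $4.15\cdot10^{-4}$ & $0.00306$ & $0.00311$\\
\hline
\end{tabular}
\end{center}
No parameter is fitted to the computed gaps. For these data, Theorem~\ref{thm:gap} also shows that the gap does not decay monotonically. It is of order $k^{-2}$ between the resonances $k_n=\pi n/2$ and is $o(k^{-2})$ at them.

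\end{document}
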